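# BORROWED TIME: SHARP BIAS LAWS FOR SHARING CREDIT ACROSS DELAYS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hindsight credit assignment yields an unbiased policy gradient both when it pools all action–outcome delays and when it separates them. Hybrid Delay-aware Credit Assignment (HDCA) moves between these extremes with a kernel whose bandwidth is learned. We ask what the policy is trained to do in between. We show that (i) the bandwidth objective creates a confirmation bias that persists with infinite data, and (ii) the worst-case squared gradient bias is of order $1+\log(\sigma_+/\sigma_-)$, in natural units, for Gaussian bandwidths in $[\sigma_-,\sigma_+]\subseteq[1,T]$. A fixed bandwidth therefore has a bias bounded independently of the horizon $T$, while a freely learned one reaches order $\sqrt{\log T}$. HDCA's own loss selects bandwidths that attain this worst case. It can also drive the uniform policy to the worst policy of a task. Finally, we characterize the fixed kernels that are unbiased, and show that jittering the delay removes the bias at every bandwidth.

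## 1 INTRODUCTION

A reward that arrives late says little about which action earned it. REINFORCE credits every earlier action (Williams, 1992). Hindsight methods instead credit an action by how much more probable it becomes once the outcome is known (Harutyunyan et al., 2019). COCOA computes this posterior after pooling all delays at which the outcome may occur (Meulemans et al., 2023).

The closest work to ours, HDCA (Anonymous, 2027), also conditions on the delay (see Appendix A for other related work). Because data at a single delay are scarce, it borrows from neighboring delays through a Gaussian kernel with a learned, input-dependent bandwidth. Bandwidth zero recovers delay conditioning, infinite bandwidth recovers pooling, and both are unbiased. For unrestricted bandwidths, the existing guarantee is a bias of $O(T^2)$, and the consistency result assumes that the smoothing error eventually disappears. This leaves two questions.

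**(Q1) Direction.** Does the training objective remove the smoothing error when data are plentiful? If it does not, which actions benefit?

**(Q2) Size.** Every decision in an episode is credited through a smoothed posterior. How much bias can accumulate, and which property of the kernel controls it?

For Q1, we show that the objective selects the most confident posterior that borrowing can produce. For Q2, we treat the arrival time of a reward as a message written by the preceding actions. The bias depends only on the digits of this message that lie between the smallest and largest bandwidths, and all decisions in the episode must share those digits.

**Contributions.** We identify the direction of the bias and, for a dominant binary action, its size up to a logarithm (Section 3.1). We prove matching upper and lower bounds on the bias and noise over whole episodes, with no smoothness assumption on the task (Section 3.2). We then describe unbiased ways to share data (Section 3.3). Explicit tasks give the lower bounds and show convergence to the worst policy (Section 4). All results concern population posteriors, that is, the targets of training.

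## 2 BACKGROUND AND NOTATION

We consider a finite MDP with finitely many reward values, horizon $T\ge4$, and a full-support Markov policy $\pi_\theta$. Let $g$ be the gradient of the expected undiscounted return, and let $g_t(a):=\nabla_\theta\log\pi_\theta(a\mid S_t)$. As in HDCA, the outcome is the reward value. The letters $c,C$ denote positive universal constants.

Fix an input $x=(t,s,u)$, and put $p_z:=\mathbb P(R_{t+z}=u\mid S_t=s)$ for $1\le z\le T-1-t$. The delay distribution, delay-conditioned posterior and pooled posterior are

$$\rho_z:=\frac{p_z}{N_x},\qquad h_z(a):=\mathbb P(A_t=a\mid S_t=s,R_{t+z}=u),\qquad \bar h:=\sum_z\rho_zh_z,$$

where $N_x:=\sum_zp_z$. We consider only inputs and delays of positive probability, usually suppress $x$, and write $Z\sim\rho$.

Any family of action distributions $f=(f_{x,z})$ defines a causal estimator

$$G[f]:=\sum_tR_tg_t(A_t)+\sum_t\sum_{z\ge1}R_{t+z}\sum_af_{(t,S_t,R_{t+z}),z}(a)\,g_t(a).\tag{1}$$

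The pooled estimator $G_C:=G[\bar h]$ and the delay-conditioned estimator $G[h]$ both have mean $g$ (Anonymous, 2027, Theorems E.3.3 and F.1.3). Hence

$$b[f]:=\mathbb E\,G[f]-g=\sum_t\mathbb E\sum_uu\,N_x\sum_a\beta_x(a)g_t(a),\qquad\beta_x:=\sum_z\rho_zf_{x,z}-\bar h,\tag{2}$$

with $x=(t,S_t,u)$. We call $\beta_x$ the *posterior bias*.

For $K_\sigma(z,z')=e^{-(z-z')^2/2\sigma^2}$, the smoothed posterior is

$$h^\sigma_z:=\frac{\sum_{z'}\rho_{z'}K_\sigma(z,z')h_{z'}}{\sum_{z'}\rho_{z'}K_\sigma(z,z')},\tag{3}$$

extended by continuity to $h_z^0=h_z$ and $h_z^\infty=\bar h$. The bandwidth may be any function $\sigma(x,z)$. At each query, HDCA trains both the classifier $f$ and the bandwidth on the loss

$$\mathcal L(f,\sigma)=-\sum_ah^\sigma_z(a)\log f(a)\tag{4}$$

(its Equation 11). We write $\tilde h_z$ for the classifier at a joint minimizer, and call it the *learned posterior*.

HDCA also mixes each causal term with its REINFORCE counterpart, using a weight $\alpha(x,z)$. The mixture has the same mean as $G[\alpha f+(1-\alpha)h]$ (its Lemma E.5.2). The weight is one when the members of its ensemble agree, as they do at a unique learned posterior. We take $\alpha=1$ unless stated otherwise.

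Two constants set the units. We assume that, along every trajectory and for every unit vector $v$,

$$\sum_t|R_t|\le B,\qquad\sum_t\max_{a,a'}\langle v,g_t(a)-g_t(a')\rangle^2\le\lambda.\tag{5}$$

A tabular softmax policy with time-indexed logits has $\lambda=2$. Scores bounded by $G_{\max}$ give $\lambda=4TG_{\max}^2$. Doob's inequality, applied to the partial sums of $\langle v,g_t(A_t)\rangle$ in REINFORCE, shows that every true gradient satisfies $\|g\|^2\le\lambda B^2$.

## 3 ANALYSIS

In Section 3.1 we study a single input (Q1). In Section 3.2 we sum over an episode (Q2), and in Section 3.3 we remove the bias.

### 3.1 The Learned Bandwidth Confirms the Likelier Action

For fixed $\sigma$, Equation (4) is minimized by $f=h^\sigma_z$, and its value is the entropy of $h_z^\sigma$. The learned bandwidth therefore minimizes entropy, whether or not the result is close to $h_z$. The next theorem, proved in Appendix B, describes the consequence.

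**Theorem 3.1.1 (Confirmation bias).** *Let the bandwidth range over $[0,\infty]$, and let $\beta$ be the posterior bias of $\tilde h$ at an input $x$. Discard actions with $\bar h(a)=0$.*

*(i) Suppose there are two actions and $h_z(1)\ge1/2$ at every delay. Then $\tilde h_z(1)=\max_\sigma h_z^\sigma(1)$. If $\Delta$ is the total variation distance between the delay distributions given the two actions, then*

$$\bar h(0)\bar h(1)\,\Delta\ \le\ \beta(1)\ \le\ 2\,\bar h(0)\bar h(1)\,\Delta\log(e/\Delta).\tag{6}$$

*(ii) For any action set, let $L_z:=\sum_a(h_z(a)-\bar h(a))\log\bar h(a)$. Then*

$$\sum_a\beta(a)\log\bar h(a)\ \ge\ \tfrac12\,\mathbb E|L_Z|-16\,\mathbb E\,\chi^2(h_Z\,\|\,\bar h).\tag{7}$$

Intuitively, a delay that speaks against the favored action borrows from its neighbors until the evidence is diluted. A delay that supports that action keeps its evidence. In case (i), the learned posterior is a Hardy–Littlewood-type maximal function of the true one, and it is unbiased exactly when the delay says nothing about the action. In case (ii), the first term is linear in $h_z-\bar h$ and the second is quadratic, so the preference for likely actions dominates when individual actions have small effects on timing.

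**Corollary 3.1.2 (Inferior actions become attracting).** *Consider a task with one binary decision, $\pi(1)=\operatorname{logistic}(\theta)$, delayed rewards in $\{0,1\}$, and action values $0<Q_1<Q_0$. Suppose every reward delay possible under action 0 is possible under action 1. Use $\tilde h$ with any mixing weights $\alpha\ge\alpha_0$. If*

$$Q_1>(1-\alpha_0\Delta)\,Q_0,$$

*then expected updates with a constant step size converge to action 1 from every sufficiently large $\theta$.*

The better action is thus discounted for paying at unfamiliar times. For $\alpha_0=1$, a large enough timing difference outweighs any ratio of values.

Anonymous (2027) alternate the two parameter updates to guard against degenerate minimizers. Exact alternation does not avoid the one in case (i). For a fixed classifier with $1/2<f(1)<1$, Equation (4) is strictly decreasing in $h^\sigma_z(1)$, so one exact bandwidth update already selects the maximum. Gradient updates climb the same function, although they may stop at a local maximum.

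### 3.2 Sharp Horizon Laws

Now let the bandwidth lie in $[\sigma_-,\sigma_+]\subseteq[0,\infty]$, with $\sigma_-\le T$ and $\sigma_+\ge1$. Since delays are integers below $T$, the effective limits are

$$\ell_-:=\max\{\sigma_-,1\},\qquad\ell_+:=\min\{\sigma_+,T\}.$$

We measure the noise of using delay information by the mean-square distance from the pooled estimator.

**Theorem 3.2.1 (Worst-case bias and noise).** *For every task and policy satisfying Equation (5), and every bandwidth function with values in $[\sigma_-,\sigma_+]$,*

$$\|b[h^\sigma]\|^2\le C\lambda B^2\Big(1+\log\frac{\ell_+}{\ell_-}\Big),\tag{8}$$

$$\mathbb E\|G[h^\sigma]-G_C\|^2\le C\lambda B^2\Big(1+\log\frac{T}{\ell_-}\Big).\tag{9}$$

*Both bounds are sharp for all such $T,\sigma_-,\sigma_+$. For each bound, there is a task with $\lambda=B=1$, $g=0$ and $G_C=0$ on which the bandwidth minimizing Equation (4) over $[\sigma_-,\sigma_+]$ satisfies the reverse inequality, with $c$ in place of $C$.*

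The upper bounds are proved in Appendix C and the lower bounds in Appendix E.1.

The noise is controlled by the smallest bandwidth, and the bias by the ratio of the largest to the smallest. A fixed Gaussian bandwidth never produces more than a constant multiple of the bound on true gradients. A freely learned bandwidth can exceed that bound by a factor of order $\sqrt{\log T}$.

The previous bandwidth-uniform bias bound is $T(T-1)G_{\max}R_{\max}$ for rewards bounded by $R_{\max}$ (Anonymous, 2027, Remark G.2.1). Equation (8) replaces $T(T-1)$ by $O(T^{3/2}\sqrt{\log T})$ for dense rewards, and by $O(\sqrt{T\log T})$ for one reward per episode.

The proof observes the arrival time twice, with fine noise of scale $\sigma_-$ and coarse noise of scale $\sigma_+$. The main step bounds the squared posterior bias by the information about the action that the fine observation adds to the coarse one. The chain rule then sums this over all decisions.

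### 3.3 Unbiased Sharing Across Delays

Changing the kernel's shape removes the bias only if the kernel becomes a system of bins.

**Proposition 3.3.1 (Unbiased fixed kernels).** *Let $K\ge0$ be a fixed kernel on the delays, normalized by $K(z,z)=1$. Smoothing with $K$ is unbiased in every task if and only if $K$ is the indicator of an equivalence relation.*

Gaussian sharing can be kept by changing the query instead. For any bandwidth function with values in $(0,\infty)$, let $\tilde Z:=Z+\sigma(x,Z)N$, with $N$ an independent standard normal. Train the classifier on $\tilde Z$ by ordinary log loss, and also evaluate it at a jittered delay:

$$\eta_x(y):=\mathbb P(A_t=\cdot\mid x,\tilde Z=y),\qquad h^{\rm jit}_z:=\mathbb E\,\eta_x\big(z+\sigma(x,z)N\big).$$

**Proposition 3.3.2 (Jittering is unbiased).** *For every such bandwidth function, $b[h^{\rm jit}]=0$ and $\mathbb E\|G[h^{\rm jit}]-G_C\|^2\le\frac12\lambda B^2\log T$. If the bandwidth depends only on $x$ and is at least $\sigma_-$, then Equation (9) also holds for $h^{\rm jit}$.*

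When the bandwidth depends only on $x$, the function $\eta_x$ is exactly the smoother in Equation (3). The only change is to evaluate it at $z+\sigma N$ rather than at $z$. Both propositions are proved in Appendix D.

## 4 DIAGNOSTIC TASKS

### 4.1 Digit Conveyors

A *digit conveyor* begins with $k$ binary decisions. At stage $i$, the agent chooses action 1 with probability $\pi_i=\operatorname{logistic}(\theta_i)$. Depending only on that action, the environment either ends the episode without reward or draws a digit $\xi_i$, which is recorded in the state. If all stages succeed, a unit reward arrives at time $k+\sum_id_i\xi_i$, for fixed place values $d_i$. Later actions are inert and do not depend on $\theta$. Thus $\lambda=B=1$.

### 4.2 Smoothing Creates a Gradient Where None Exists

If no stage can fail, every policy has return one, and any expected update is bias. Each digit whose place value lies well between $\sigma_-$ and $\sigma_+$ can contribute a constant amount. This gives the lower bound for Equation (8).

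A hard window is worse than a Gaussian, because its edge reads all the fine digits at a single bandwidth.

**Proposition 4.2.1 (Hard windows).** *Let $K(z,z')=\mathbf 1\{|z-z'|\le\sigma\}$ for an integer $2\le\sigma\le T/4$. There is a task with $\lambda=B=1$ and $g=0$ on which smoothing with $K$ has squared bias at least $c\log\sigma$.*

### 4.3 A Learned Bandwidth Can Lead to the Worst Policy

Corollary 3.1.2 starts from a policy that already favors the wrong action. The bias can also create that preference.

**Theorem 4.3.1 (Failure from uniform initialization).** *For every $k\ge1$, there is a digit conveyor of horizon $T=100^k$ with the following property. Start from the uniform policy and iterate $\theta\leftarrow\theta+\gamma\,\mathbb E\,G[\tilde h]$, for any step size $\gamma>0$, recomputing $\tilde h$ over bandwidths in $[0,\infty]$ at each step. Then the return strictly decreases at every step and converges to the minimum over all policies. This minimum is at most $T^{-1/27}$ times the optimal return.*

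On the same task, expected updates with pooling, delay conditioning or jittering converge to the optimum. Proofs are in Appendix E.

## 5 CONCLUSION

Interpolating between two unbiased forms of hindsight can change what the policy learns. The worst-case bias depends on how many scales the bandwidth may explore, and training the bandwidth on the smoothed loss attains that worst case. Jittering keeps the sharing and removes the bias.

These results describe the exact minimizer of an unregularized objective. They do not contradict HDCA's reported experiments, which use neural networks, a short smoothing range and finite training. How closely such training approaches the minimizer remains an empirical question.

## AI USE STATEMENT

The results and text were produced by an AI system. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

No simulations are used. Appendices B–E contain all proofs and specify every task.

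## A RELATED WORK

Anonymous (2027) identify Equation (3) as the target at a given bandwidth, and show that its bias vanishes if the bandwidth does. Their consistency analysis assumes that the smoothing error tends to zero (Assumption E.8.2 and the discussion after it). Theorem 3.1.1 shows that minimizing their loss does not ensure this. The unbiasedness in Proposition 3.3.2 rests on the same principle as COCOA's result for stochastic outcome encodings (Meulemans et al., 2023).

Arumugam et al. (2021) connect hindsight ratios to conditional mutual information and sum them by the chain rule. Zhou et al. (2026) study how information about an action decays with the relabeling offset. The relation between information and accumulated drift is established in the theory of enlarged filtrations (Ankirchner et al., 2006). We borrow this accounting. The new step is Lemma C.1.1, which charges the bias of an arbitrary bandwidth function only to the information between two resolutions.

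It is known that normalized kernel smoothers need not preserve means (Milanfar, 2013). It is also known that attaching a bandwidth to the query differs from attaching it to the observation (Terrell & Scott, 1992). Our covering estimate follows Devroye & Krzyżak (1989). Related selection effects include maximization bias (van Hasselt, 2010) and confirmation bias in pseudo-labeling (Arazo et al., 2020). Those arise from noisy estimates or incorrect labels, whereas the effect here occurs with exact posteriors.

## B CONFIRMATION BIAS

For a finite measure $\nu$ on $\mathbb R$ and $F\ge0$, let $\mathcal M_\nu F(y)$ be the supremum of the $\nu$-averages of $F$ over intervals containing $y$. We use the classical inequalities

$$\nu(\mathcal M_\nu F>s)\le\frac2s\int F\,d\nu,\qquad\int(\mathcal M_\nu F)^2d\nu\le16\int F^2d\nu,\tag{10}$$

which hold for every $\nu$ (see Grafakos & Kinnunen, 1998, for sharper forms). If $\psi\ge0$ is nonincreasing on $[0,\infty)$ and constant on $[0,r_0]$, integrating over its level sets gives

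$$\int F(y)\psi(|y-z|)\,d\nu\le\mathcal M_\nu F(y_0)\int\psi(|y-z|)\,d\nu\qquad\text{whenever }|y_0-z|\le r_0.\tag{11}$$

**Proof of Theorem 3.1.1.** (i) Each $h_z^\sigma(1)$ lies in $[1/2,1]$, where binary entropy is strictly decreasing. Hence $\tilde h_z(1)=\max_\sigma h^\sigma_z(1)$.

Let $\rho^a_z:=\rho_zh_z(a)/\bar h(a)$ be the delay distribution given action $a$. Then

$$\rho_z\big(h_z(1)-\bar h(1)\big)=\bar h(0)\bar h(1)(\rho^1_z-\rho^0_z).$$

Thus $F(z):=(h_z(1)-\bar h(1))_+$ has mean $\delta:=\bar h(0)\bar h(1)\Delta$. The choices $\sigma=0,\infty$, and Equation (11) with $r_0=0$, give

$$F(z)\le\tilde h_z(1)-\bar h(1)\le\min\{\bar h(0),\mathcal M_\rho F(z)\}.$$

Averaging the left inequality gives $\beta(1)\ge\delta$. If $\delta=0$, all three terms vanish. Otherwise Equation (10) gives

$$\beta(1)\le\int_0^{\bar h(0)}\min\{1,2\delta/s\}\,ds\le2\delta\Big(1+\log_+\frac{\bar h(0)}{2\delta}\Big)\le2\delta\log\frac e\Delta,$$

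because $\bar h(1)\ge1/2$.

(ii) Put $L(f):=\sum_a(f(a)-\bar h(a))\log\bar h(a)$. Entropy satisfies $H(f)=H(\bar h)-L(f)-\mathrm{KL}(f\|\bar h)$. Since $H(\tilde h_z)\le\min\{H(h_z),H(\bar h)\}$,

$$L(\tilde h_z)+\mathrm{KL}(\tilde h_z\|\bar h)\ge(L_z)_+.$$

As $\mathbb EL_Z=0$, the right side has mean $\frac12\mathbb E|L_Z|$. Moreover, $|\tilde h_z(a)-\bar h(a)|\le\mathcal M_\rho|h_\cdot(a)-\bar h(a)|(z)$ for each $a$. Equation (10) and $\mathrm{KL}\le\chi^2$ therefore give $\mathbb E\,\mathrm{KL}(\tilde h_Z\|\bar h)\le16\,\mathbb E\chi^2(h_Z\|\bar h)$. Averaging proves Equation (7). □

**Proof of Corollary 3.1.2.** Write $\pi=\pi(1)$, so that $N_x=\pi Q_1+(1-\pi)Q_0$ and $\bar h(1)=\pi Q_1/N_x$. The distance $\Delta$ does not depend on $\pi$. By the support condition, $h_z(1)\to1$ at every delay as $\pi\to1$, so part (i) applies for large $\theta$.

Since $\tilde h_z(1)\ge h_z(1)$ at every delay, mixing retains at least an $\alpha_0$ fraction of $\beta(1)$. By Equations (2) and (6), the expected update is at least

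$$\pi(1-\pi)\big[Q_1-Q_0+\alpha_0\Delta Q_0Q_1/N_x\big].$$

The bracket tends to $Q_1-(1-\alpha_0\Delta)Q_0>0$. Beyond some threshold, the increments of $\theta$ are thus positive and bounded below on compact sets. Hence $\theta\to\infty$. □

## C UPPER BOUNDS

We assume $0<\sigma_-\le\sigma_+<\infty$. The other cases follow by clipping the bandwidths and taking limits, since there are finitely many queries and the constants are universal.

Put $\sigma_0:=\sigma_-/\sqrt2$. Let $N$ be standard normal and let $E$ have the Laplace density $e^{-|y|}/2$. They are independent of each other and of all other variables.

### C.1 One input

**Lemma C.1.1 (Information between two resolutions).** *Let $\mathbb P(Z=z,A=a)=\rho_zh_z(a)$, $Y:=Z+\sigma_0N$ and $Y':=Y+\sigma_+E$. For any bandwidths $\sigma(z)\in[\sigma_-,\sigma_+]$,*

$$\mathbb E\|h^\sigma_Z-\bar h\|_1^2\le C\,I(A;Y),\qquad\|\mathbb Eh^\sigma_Z-\bar h\|_1^2\le C\,I(A;Y\mid Y').$$

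*Proof.* **Step 1: pass through the fine observation.** Let $q$ be the density of $Y$, and let $\eta(y)$ be the law of $A$ given $Y=y$. For a query $z$, put $s:=(\sigma(z)^2-\sigma_0^2)^{1/2}\in[\sigma_0,\sigma_+]$ and $\phi(r):=e^{-r^2/2s^2}$. Inside integrals, $r$ denotes $|y-z|$. Gaussian variances add under convolution, so

$$h^\sigma_z=\int\eta(y)\,P_z(dy),\qquad P_z(dy)\propto\phi(r)q(y)\,dy.\tag{12}$$

**Step 2: the first inequality.** Put $F(y):=\|\eta(y)-\bar h\|_1$. The function $\phi(r)$ is within a factor $\sqrt e$ of $\phi(\max\{r,s\})$. Equations (11) and (12) thus give

$$\|h_Z^\sigma-\bar h\|_1\le\sqrt e\,\mathcal M_qF(Y)\qquad\text{on }\{|N|\le1\}.$$

This event is independent of $Z$ and has probability above $1/2$. By Equation (10), $\mathbb E\|h^\sigma_Z-\bar h\|_1^2\le C\,\mathbb EF(Y)^2$. Pinsker's inequality bounds the last expectation by $2I(A;Y)$.

**Step 3: localize with the coarse observation.** Let $\eta'(y')$ be the law of $A$ given $Y'=y'$, so that $\mathbb E\eta'(Y')=\bar h$. Given $(Z,Y')$, the density of $N$ at $n$ is proportional to the normal density times a factor between $e^{-|n|}$ and $e^{|n|}$, because $\sigma_0\le\sigma_+$. Hence $\mathbb P(|N|\le1\mid Z,Y')\ge c$, and

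$$\|\mathbb Eh^\sigma_Z-\bar h\|_1\le\mathbb E\|h^\sigma_Z-\eta'(Y')\|_1\le C\,\mathbb E\big[\mathbf 1\{|N|\le1\}\|h^\sigma_Z-\eta'(Y')\|_1\big].\tag{13}$$

Fix $y'$ and define

$$F'(y):=\|\eta(y)-\eta'(y')\|_1,\qquad m(y):=e^{-|y-y'|/\sigma_+},\qquad q':=mq.$$

Then $q'$ is proportional to the density of $Y$ given $Y'=y'$, and $e^{-r/\sigma_+}\le m(y)/m(z)\le e^{r/\sigma_+}$.

Let $\psi(r):=\phi(r)e^{r/\sigma_+}$. Since $s\le\sigma_+$, this function decreases on $[s,\infty)$ and lies in $[e^{-1/2},e]$ on $[0,s]$. It is therefore within a constant factor of $\psi(\max\{r,s\})$. For $|y_0-z|\le\sigma_0$, Equation (11) yields

$$\int F'\phi q\le\frac{\int F'\psi q'}{m(z)}\le C\,\mathcal M_{q'}F'(y_0)\frac{\int\psi q'}{m(z)}\le C\,\mathcal M_{q'}F'(y_0)\int e^{2r/\sigma_+}\phi q.$$

Dividing by $\int\phi q$ gives

$$\|h^\sigma_z-\eta'(y')\|_1\le C\,\mathcal M_{q'}F'(y_0)\,\Gamma(z),\qquad\Gamma(z):=\int e^{2r/\sigma_+}P_z(dy).$$

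Insert this in Equation (13) with $y_0=Y$. Apply Cauchy–Schwarz, then Equation (10) conditionally on $Y'$, and then Pinsker's inequality. Since $A$ and $Y'$ are independent given $Y$, we obtain

$$\|\mathbb Eh^\sigma_Z-\bar h\|_1^2\le C\,\mathbb E\|\eta(Y)-\eta'(Y')\|_1^2\;\mathbb E\Gamma(Z)^2\le C\,I(A;Y\mid Y')\,\mathbb E\Gamma(Z)^2.$$

**Step 4: bound $\mathbb E\Gamma(Z)^2$.** Rescale the line so that $\sigma_+=1$, and let $P_z^+(dy)\propto e^{-r^2/2}q(y)dy$. The ratio $dP^+_z/dP_z$ is nondecreasing in $r$, so it has nonnegative covariance with $e^{4r}$ under $P_z$. Together with Jensen's inequality, this gives

$$\Gamma(z)^2\le\int e^{4r}dP_z\le\int e^{4r}dP^+_z.$$

Partition the line into unit intervals $J$. For $z\in J$, the event $\{Z\in J,|N|\le1\}$ forces $|Y-z|\le2$. Hence the normalizer of $P_z^+$ is at least $c\rho(J)$. Therefore

$$\mathbb E\Gamma(Z)^2\le C\int q(y)\sum_J\sup_{z\in J}e^{4|y-z|-|y-z|^2/2}\,dy\le C,$$

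because the sum over $J$ is bounded uniformly in $y$. □

### C.2 Summing over the episode

**Step 1: sample one reward.** Given the trajectory $\tau$, set $(W,U)=(j,R_j)$ with probability $|R_j|/B$ for each time $j$. With the remaining probability, set $(W,U)=(0,0)$. Put $X_t:=(t,S_t,U)$. Equation (1) gives

$$G[f]-G_C=B\,\mathbb E\Big[\operatorname{sign}(U)\sum_{t<W}\sum_a\big(f_{X_t,W-t}-\bar h_{X_t}\big)(a)\,g_t(a)\ \Big|\ \tau\Big].\tag{14}$$

Let $\mathcal G_t$ be generated by $U$, by $\min\{W,t+1\}$, and by the history up to $S_t$. These fields increase, and $A_t$ is $\mathcal G_{t+1}$-measurable. Given the history up to $S_t$, the event $\{W=t+z,U=u,A_t=a\}$ has probability $|u|p_zh_z(a)/B$ for $z\ge1$. Consequently, on $\{W>t\}$, the conditional law of $(W-t,A_t)$ given $\mathcal G_t$ is $\rho_zh_z(a)$ at the input $X_t$.

**Step 2: reduce to posterior errors.** For vectors $\delta_t$ whose coordinates sum to zero, Equation (5) and Cauchy–Schwarz give, on every trajectory,

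$$\Big\|\sum_t\sum_a\delta_t(a)g_t(a)\Big\|^2\le\frac\lambda4\sum_t\|\delta_t\|_1^2.$$

Apply this and Jensen's inequality to Equation (14). For the bias, first average each summand given $\mathcal G_t$. The results are

$$\mathbb E\|G[f]-G_C\|^2\le\frac{\lambda B^2}4\,\mathbb E\sum_{t<W}\|f_{X_t,W-t}-\bar h_{X_t}\|_1^2,\qquad\|b[f]\|^2\le\frac{\lambda B^2}4\,\mathbb E\sum_{t<W}\|\beta_{X_t}\|_1^2.\tag{15}$$

**Step 3: apply the chain rule.** Now let $Y:=W+\sigma_0N$ and $Y':=Y+\sigma_+E$, the same variables for all $t$. On $\{W>t\}$, Lemma C.1.1 applies conditionally on $\mathcal G_t$, after a shift by $t$. For $f=h^\sigma$, the two expectations in Equation (15) are therefore at most $C$ times

$$\sum_tI(A_t;Y\mid\mathcal G_t)\le I(W;Y)\qquad\text{and}\qquad\sum_tI(A_t;Y\mid\mathcal G_t,Y')\le I(W;Y\mid Y'),\tag{16}$$

respectively. These inequalities follow from the chain rule, since $(Y,Y')$ depends on $(\tau,U,W)$ only through $W$.

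**Step 4: bound the information.** Since $W\in\{0,\dots,T-1\}$,

$$I(W;Y)\le\min\Big\{\log T,\ \tfrac12\log\Big(1+\frac{T^2}{4\sigma_0^2}\Big)\Big\}\le C\Big(1+\log\frac T{\ell_-}\Big).$$

This proves Equation (9). As $I(W;Y\mid Y')=I(W;Y)-I(W;Y')$, it also proves Equation (8) when $\sigma_+\ge T$.

Suppose $\sigma_+<T$. Write $\mathsf h$ for differential entropy. Using $\mathsf h(Y')\ge\mathsf h(Y)$ and the Gaussian maximum-entropy bound,

$$I(W;Y\mid Y')\le\mathsf h(\sigma_0N+\sigma_+E)-\mathsf h(\sigma_0N)\le\tfrac12\log\big(1+2\sigma_+^2/\sigma_0^2\big).$$

This proves Equation (8) if $\sigma_-\ge1$. If $\sigma_-<1$, use $I(W;Y\mid Y')\le H(W-\lfloor Y'\rfloor)$ instead. This integer variable has mean absolute value at most $3\sigma_+$. Comparison with a two-sided geometric law bounds its entropy by $C+\log\sigma_+$. □

## D UNBIASED SHARING

**Proof of Proposition 3.3.1.** Any pair $(\rho,h)$ with $\bar h>0$ arises in a task with one decision and one certain reward. By Equation (2), unbiasedness in all tasks is thus equivalent to

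$$\sum_z\frac{\rho_zK(z,z')}{\sum_y\rho_yK(z,y)}=1\qquad\text{for all }\rho\text{ and all supported }z'.\tag{17}$$

Indicators of equivalence relations satisfy this.

Conversely, put masses $p$ and $1-p$ on delays $z$ and $z'$, and write $\kappa=K(z,z')$ and $\kappa'=K(z',z)$. Equation (17) becomes

$$(1-p)(\kappa-\kappa\kappa')=p(\kappa'-\kappa\kappa').$$

As this holds for all $p\in(0,1)$, we have $\kappa=\kappa'\in\{0,1\}$. If transitivity failed, three delays would form a path. For the uniform distribution on them, the left side of Equation (17) at the middle vertex would be $\frac12+\frac13+\frac12\ne1$. □

**Proof of Proposition 3.3.2.** The tower property gives $\mathbb Eh_Z^{\rm jit}=\mathbb E\eta_x(\tilde Z)=\bar h$, so the bias in Equation (2) vanishes. Jensen's and Pinsker's inequalities give

$$\mathbb E\|h^{\rm jit}_Z-\bar h\|_1^2\le2I(A;\tilde Z)\le2I(A;Z).$$

Equation (15) and the chain rule, with $W$ in place of $Y$, now give the bound $\frac12\lambda B^2H(W)\le\frac12\lambda B^2\log T$. This also covers the last claim when $\sigma_-=0$.

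If $\sigma(x)\ge\sigma_->0$, then $\tilde Z$ can be obtained by adding independent noise to $Z+\sigma_0N$. Hence $I(A;\tilde Z)\le I(A;Z+\sigma_0N)$, and Equations (15) and (16) give Equation (9). □

## E DIAGNOSTIC TASK PROOFS

In a digit conveyor, the $i$th coordinate of $G[f]$ equals $f_z(1)-\pi_i$ on a rewarded trajectory, where $z$ is the delay from stage $i$. It is zero on other trajectories. Below, a posterior denotes its probability of action 1.

### E.1 Lower bounds in Theorem 3.2.1

Take $\pi_i=3/4$, binary digits and no failures, with

$$\mathbb P(\xi_i=1\mid A=1)=5/6,\qquad\mathbb P(\xi_i=1\mid A=0)=1/2.$$

Then $\mathbb P(\xi_i=1)=3/4$, and the action posterior is $5/6$ given $\xi_i=1$ and $1/2$ given $\xi_i=0$. The reward is certain, so $g=0$, $\bar h=\pi_i$ and $G_C=0$. All posteriors are at least $1/2$, so $\tilde h_z=\max_{\sigma\in[\sigma_-,\sigma_+]}h_z^\sigma$.

Let $d_i:=3^{k-i}\lceil6\ell_-\rceil$. The digits after stage $i$ add at most $d_i/2$ to the delay. The delays from that stage thus form two clusters, one for each value of $\xi_i$. Their separation is at least $d_i/2$, and their joint diameter is at most $3d_i/2$.

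Suppose $z$ is in the cluster $\xi_i=1$. The delays in that cluster which share its next digit, if there is one, have mass at least $3/16$ and lie within $d_i/6$ of $z$. At bandwidth $\sigma_-\le d_i/6$, the other cluster therefore receives weight at most $\frac43e^{-4}<0.025$. Hence

$$\tilde h_z\ge5/6-0.025/3.\tag{18}$$

Suppose instead that $z$ is in the cluster $\xi_i=0$, and that $d_i\le\sigma_+/3$. At bandwidth $\sigma_+$, all kernel values are at least $e^{-1/8}$. The other cluster receives weight at least $3e^{-1/8}/(1+3e^{-1/8})>0.72$, so

$$\tilde h_z\ge1/2+0.72/3.\tag{19}$$

*Bias.* If $\ell_+\ge21\ell_-$, take the largest $k\ge1$ with $d_1\le\ell_+/3$. The reward arrives by time $k+3d_1/2<T$. By Equations (18) and (19), each coordinate of the bias is at least

$$\tfrac13\big(\tfrac14\cdot0.72-\tfrac34\cdot0.025\big)>\tfrac1{20}.$$

Thus $\|b[\tilde h]\|^2\ge k/400\ge c(1+\log(\ell_+/\ell_-))$.

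*Noise.* If $T\ge21\ell_-$, take the largest $k\ge1$ with $d_1\le T/3$. By Equation (18), each coordinate of $G[\tilde h]$ is at least $0.075$ with probability at least $3/4$. Thus $\mathbb E\|G[\tilde h]\|^2\ge ck\ge c(1+\log(T/\ell_-))$.

*Bounded ratios.* In the remaining cases, a constant lower bound suffices. Use one stage with $d_1=\lceil\ell_-/4\rceil$. The bandwidth $\ell_-$ is admissible, and it gives a kernel value $\kappa\in[e^{-1/2},e^{-1/32}]$ between the two delays. Since $\tilde h_z\ge h_z^{\ell_-}$,

$$b[\tilde h]\ge\frac13\Big(\frac14\cdot\frac{3\kappa}{1+3\kappa}-\frac34\cdot\frac{\kappa}{3+\kappa}\Big)\ge\frac{\kappa(1-\kappa)}{32}\ge c.$$

As $g=0$ and $G_C=0$, the noise is at least the square of this bias. □

### E.2 Proof of Proposition 4.2.1

Take $k=\lfloor\log_2\sigma\rfloor$, $d_i=2^{k-i}$ and $\pi_i=1/2$, and let each digit equal its action. After the last stage, postpone the reward by $\sigma\zeta$, where $\zeta\sim\mathrm{Bernoulli}(1/4)$ is independent. The reward is certain and arrives before $T$.

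At stage $i$, the delay is a known constant plus $j+\sigma\zeta$. Here $j$ is uniform on $\{0,\dots,n-1\}$ with $n=2^{k-i+1}\le\sigma$, and the action is $\mathbf 1\{j\ge n/2\}$. Each query sees all of its own $\zeta$-cluster. A query with $\zeta=0$ also sees the lowest fraction $y=(j+1)/n$ of the other cluster. A query with $\zeta=1$ sees the highest fraction $y=(n-j)/n$ of the other cluster.

In both cases $y$ is uniform on $\{1/n,\dots,1\}$. With $m:=\min\{y,1-y\}$, the smoothed posteriors are

$$\frac12-\frac m{2(3+y)}\quad(\zeta=0),\qquad\frac12+\frac{3m}{2(1+3y)}\quad(\zeta=1).$$

Each coordinate of the bias is therefore

$$\mathbb E\,\frac{3m(1-y)}{4(1+3y)(3+y)}\ge\frac3{64}\,\mathbb E[m(1-y)]=\frac3{512},$$

using $\mathbb Em=1/4$ and the symmetry $y\leftrightarrow1-y$. Summing the $k$ squares proves the claim. □

### E.3 Proof of Theorem 4.3.1

Take $d_i=100^{k-i}$ and the following probabilities at every stage.

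| Action | $\xi_i=0$ | $\xi_i=1$ | $\xi_i=11$ | Failure |
|---|---|---|---|---|
| 1 | 0.40 | 0.40 | 0 | 0.20 |
| 0 | 0 | 0.40 | 0.55 | 0.05 |

Any reward arrives before time $100^k$. The return is $\prod_iJ_i$, where $J_i:=0.95-0.15\pi_i$.

Fix a stage with $\pi:=\pi_i\in[1/2,1)$. Given success, the later digits add an independent delay in $[0,d_i/9]$. The delays thus form three disjoint clusters, indexed by $0,1,11$, with posteriors $1,\pi,0$.

In the two outer clusters, $\sigma=0$ gives zero entropy and every other bandwidth gives positive entropy. Hence $\tilde h_z=h_z$ there.

For $z$ in the middle cluster, let $\kappa_j$ be the average of $K_\sigma(z,\cdot)$ over the conditional delay law of cluster $j$. The distances from $z$ to clusters $1$, $0$ and $11$ lie in $[0,d_i/9]$, $[8d_i/9,10d_i/9]$ and $[89d_i/9,\infty)$, respectively. Hence $\kappa_{11}\le\kappa_0\le\kappa_1\le1$. Equation (3) gives

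$$\frac{h^\sigma_z-\pi}{\pi(1-\pi)}=\frac{0.4\kappa_0-0.55\kappa_{11}}{0.4\pi\kappa_0+0.4\kappa_1+0.55(1-\pi)\kappa_{11}}.$$

For every bandwidth, this ratio is at least $-0.15/0.4=-0.375$. For $\sigma=2d_i$, we have $\kappa_0>0.85$ and $\kappa_{11}<10^{-5}$, so the ratio exceeds $0.42$.

Minimizing entropy means maximizing $|h^\sigma_z-1/2|$. Since $\pi\ge1/2$, the two estimates show that this is achieved above $1/2$. Thus $\tilde h_z$ is unique and satisfies $\tilde h_z-\pi\ge0.42\,\pi(1-\pi)$.

The middle digit has probability $0.4$. Adding the true gradient to the bias gives

$$\big(\mathbb E\,G[\tilde h]\big)_i\ \ge\ \Big(\prod_{j\ne i}J_j\Big)\,\pi_i(1-\pi_i)\,(-0.15+0.4\cdot0.42)\ \ge\ 0.018\cdot0.8^{k-1}\,\pi_i(1-\pi_i).$$

Starting from $\theta=0$, every $\theta_i$ therefore increases at every step. Its increments are bounded below on compact sets, so $\theta_i\to\infty$. The return strictly decreases to $0.8^k$, the minimum over all policies. The optimum is $0.95^k$, and

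$$(0.8/0.95)^k=T^{-\log(19/16)/\log100}\le T^{-1/27}.$$

An unbiased estimator has expected coordinates $-0.15\,\pi_i(1-\pi_i)\prod_{j\ne i}J_j$. The same argument then gives $\theta_i\to-\infty$ and return $0.95^k$. □
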